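# Personalization from Averaged Rewards in Multi-Agent Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent linear bandit of Ghosh, Sankararaman and Ramchandran (2021), $N$ users are served from one shared slate of $K$ random contexts. Their algorithms use averaged rewards to collaborate, and individual rewards to tell users apart. We ask whether individual rewards are needed at all. We show that a platform which sees one number per round, the average reward of all users, can still personalize to each of them, and we determine the cost. For fixed $K$, contexts uniform on $[-1/\sqrt d,1/\sqrt d]^d$, preference vectors of norm in $[1/2,1]$ and $T\ge 3Nd^2$, the minimax per-user regret is $\Theta(N^{2/3}d^{5/6}T^{1/3})$. The hard instances are populations of *similar* users. With Gaussian contexts, a user at angular distance $\Delta$ from everyone else has regret proportional to $1/\Delta$ and polylogarithmic in $T$, and our bound is tight up to logarithms. In contrast, every algorithm with worst-case regret $O(T^{1/3})$ pays $\Omega(T^{1/3})$ on identical users.

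## 1 INTRODUCTION

Recommendation platforms learn across users. Ghosh et al. (2021) model this with $N$ users who are offered the same $K$ items in each round. They study a clustering framework, where users form groups with equal preferences, and a personalization framework, where users lie near the population average. In both, the collaborative phase of their algorithm keeps only an *average* of rewards. The remaining phases read each user's own reward.

What can be achieved if the population average is the only feedback? The shared slate creates an obstacle. Two users who receive the same item affect the average only through the sum of their preference vectors. Their difference is visible only when they receive different items. Good recommendations often separate dissimilar users, but they rarely separate similar ones. The platform must therefore pay to learn how similar users differ.

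**Example Application:** A news service picks one of the day's $K$ articles for each reader, and knows what it showed to whom. Engagement is reported through an aggregator, which releases only the daily mean, or one mean per article.

## 2 MAIN CONTRIBUTIONS

Let $\rho I$ be the covariance of a context, and put $A=Nd/\rho$.

### 2.1 Algorithmic: Randomizing Near Ties

We give Dithered Multi-agent Linear Bandits (DMLB), a polynomial-time algorithm that knows neither the horizon nor the structure of the population. It adds independent noise of size $\gamma$ to each user's scores. This changes her arm in about a fraction $\gamma$ of the rounds, at a normalized cost of about $\gamma$ each time. After $t$ rounds her squared estimation error is about $A/(\gamma t)$. Balancing the two suggests $\gamma=(A/t)^{1/3}$.

### 2.2 Theoretical: Matching Bounds

1. The minimax per-user regret is $\Theta(\sqrt\rho\,A^{2/3}T^{1/3})$ for every log-concave context law with mean zero and covariance $\rho I$ (Theorems 1 and 5).
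2. For Gaussian contexts, a user with separation $\Delta$ has regret $O(\sqrt\rho\,A\log^3T/\Delta)$, however the other users are arranged (Theorem 2).
3. In any population, two users at distance of order $\epsilon$ can be forced to pay $\Omega(\sqrt\rho\,\Psi(\epsilon))$ (Theorem 3), where
$$\Psi(\epsilon)=\frac A\epsilon\log\Big(1+\frac{\epsilon^3T}{A}\Big).$$
This function rises like $\epsilon^2T$, peaks at $\epsilon\asymp(A/T)^{1/3}$, and then falls.
4. Adaptation is impossible. Polylogarithmic regret on identical users forces worst-case regret $\widetilde\Omega(\sqrt T)$ (Theorem 4).

The exponent $1/3$ needs both averaging and the shared slate. Without either one, the regret is logarithmic (Proposition 1).

## 3 RELATED WORK

Work on clustered and heterogeneous linear bandits observes individual rewards, and there similarity helps (Gentile et al., 2014; Ghosh et al., 2021; Do et al., 2023; Huang et al., 2025). For one user with diverse contexts, logarithmic or polylogarithmic regret is known (Goldenshluger and Zeevi, 2013; Bastani et al., 2021; Kim and Oh, 2024).

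The closest feedback model is the anonymous bandit of Esfandiari et al. (2022). It has no contexts, the learner chooses the groups whose rewards are summed, and the rates are $\sqrt T$ and $T^{2/3}$. Summed feedback also appears in combinatorial bandits (Cesa-Bianchi and Lugosi, 2012). From one user's viewpoint, the other rewards are a confounder, as in the semiparametric bandit of Krishnamurthy et al. (2018). They also remove it by randomizing, and obtain $\sqrt T$ regret.

Our problem is a linear bandit in dimension $Nd$, so OFUL (Abbasi-Yadkori et al., 2011) applies. Combined with a margin argument (see Papini et al., 2021, for analyses of this kind), its standard analysis already yields the exponent $1/3$ as an upper bound. That route controls only the average over users, and loses a factor $(Nd)^{2/3}$ and logarithms relative to Theorem 1. We know of no earlier sharp rate, matching lower bound, or separation-dependent guarantee for this problem.

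Several tools are borrowed:

- Randomizing near a decision boundary is the tie-breaker design (Owen and Varian, 2020).
- We bound design matrices by the small-ball method (Koltchinskii and Mendelson, 2015).
- Near-orthogonality of high Hermite degrees comes from the study of neural tangent kernels (Panigrahi et al., 2020; Nguyen et al., 2021). We claim no new bound for those kernels.
- Passing from noise sensitivity to Hermite tails is standard (Kindler and O'Donnell, 2012).
- Our lower bounds use the van Trees inequality as in Goldenshluger and Zeevi (2013), and charge information to regret as in Broder and Rusmevichientong (2012).

## 4 PROBLEM SETUP

**Users and Arms:** Let $N,K,d\ge2$. In round $t$ the center sees contexts $\beta_{1,t},\dots,\beta_{K,t}\in\mathbb R^d$ and picks an arm $B_{i,t}$ for each user $i$. Her reward is $y_{i,t}=\langle\beta_{B_{i,t},t},\theta_i\rangle+\xi_{i,t}$. The center observes only $\bar y_t=\frac1N\sum_iy_{i,t}$.

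**User heterogeneity:** The preference vectors are arbitrary subject to $1/2\le\|\theta_i\|\le1$. Some lower bound on the norm is needed, since norms of order $T^{-1/2}$ give $\sqrt T$ regret even for one user. Write $\nu_i=\theta_i/\|\theta_i\|$.

**Stochastic Assumptions:** We have $\beta_{k,t}=\sqrt\rho\,X_{k,t}$ with $\rho\le1$ known. The $X_{k,t}$ are i.i.d., log-concave and isotropic (mean zero, identity covariance). This includes Gaussian contexts and the cube of Ghosh et al. (2021), for which $\rho=1/(3d)$. The noises are centered, 1-sub-Gaussian, and independent of each other, of the contexts and of the center's randomization. In lower bounds they are standard Gaussian.

**Performance Metric:** The regret of user $i$ is
$$R_i(T)=\sum_{t\le T}\mathbb E\max_k\langle\beta_{k,t}-\beta_{B_{i,t},t},\theta_i\rangle .$$
*Normalized* regret means regret divided by $\sqrt\rho$. The positive constants $c,C$ depend only on $K$ and may change between occurrences.

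Put $\Theta=(\theta_1,\dots,\theta_N)$ and $\phi_t=(X_{B_{1,t},t},\dots,X_{B_{N,t},t})\in\mathbb R^{Nd}$. Then
$$Y_t:=N\bar y_t/\sqrt\rho=\langle\phi_t,\Theta\rangle+\eta_t,$$
where $\eta_t$ is sub-Gaussian with variance proxy $\sigma^2=N/\rho$. Note that $A=d\sigma^2\ge Nd$.

## 5 CLUSTERING FRAMEWORK

For unit vectors let $\operatorname{dist}(u,u')=\min\{\|u-u'\|,\|u+u'\|\}$. The *separation* of user $i$ is $\Delta_i=\min_{j\ne i}\operatorname{dist}(\nu_i,\nu_j)$. It is measured to the nearest other user, so it vanishes inside any cluster with two or more members.

**Learning Algorithm:** DMLB has a basic version, which dithers everyone, and a selective version, which spares users who appear isolated.

> **Algorithm 1: Dithered Multi-agent Linear Bandits (DMLB)**
>
> Start from arbitrary unit vectors $u_1,\dots,u_N$. For phases $\ell=0,1,\dots$:
>
> 1. Set $n=2^\ell\lceil A\rceil$, $\gamma=(A/n)^{1/3}$ and $\hat\Delta_i=\min_{j\neq i}\operatorname{dist}(u_i,u_j)$.
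> 2. Set $\mathcal D=[N]$ (basic) or $\mathcal D=\{i:\hat\Delta_i\le\gamma\log^3n\}$ (selective).
> 3. Play $n$ rounds, randomizing independently across users and rounds.
>    - A user $i\notin\mathcal D$ gets $\arg\max_k\langle X_k,u_i\rangle$.
>    - A user $i\in\mathcal D$ gets a uniform arm with probability $\gamma^2$. Otherwise she gets $\arg\max_k\{\langle X_k,u_i\rangle+\gamma Z_{i,k}\}$, with i.i.d. standard Gaussian $Z_{i,k}$.
> 4. Compute a least squares estimate $(\hat\theta_1,\dots,\hat\theta_N)$ from this phase's pairs $(\phi_t,Y_t)$. Set $u_i\leftarrow\hat\theta_i/\|\hat\theta_i\|$ whenever $\hat\theta_i\ne0$.

### 5.1 Regret guarantee of DMLB

Fix a phase, and let $V=\sum_t\phi_t\phi_t^\top$ be its design matrix. For $v=(v_1,\dots,v_N)$, let $v_i^\perp$ be the part of $v_i$ orthogonal to $u_i$. Define
$$(\kappa_i,\lambda_i)=(\gamma,\gamma^2)\ \text{ for } i\in\mathcal D,\qquad \kappa_i=\hat\Delta_i/\sqrt{\log n},\ \ \lambda_i=\kappa_i^3\ \text{ for } i\notin\mathcal D.$$
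In both cases $\gamma\le\kappa_i\le\sqrt2$.

**Lemma 1.** *Consider basic DMLB, or selective DMLB with Gaussian contexts. Given the earlier phases, with probability at least $1-C\gamma^3$,*
$$v^\top Vv\ge cn\big(\kappa_i\|v_i^\perp\|^2+\lambda_i\|v_i\|^2\big)\quad\text{for all } i \text{ and } v.\tag{1}$$

**Theorem 1.** *For every population, every user $i$ and every $T\ge A$, basic DMLB satisfies*
$$R_i(T)\le C\sqrt\rho\,A^{2/3}T^{1/3}.$$

**Theorem 2.** *With Gaussian contexts, for every population, every user $i$ and every $T\ge A$, selective DMLB satisfies*
$$R_i(T)\le C\sqrt\rho\,\min\Big\{A^{2/3}T^{1/3},\ \frac{A\log^3T}{\Delta_i}\Big\}.$$

**Remark 1.** Theorem 2 involves only the user's own separation. The others may be tightly clustered, and their errors do not spoil her guarantee, although all users are estimated from the same scalar observations.

### 5.2 Lower bounds

Fix any $\theta_3,\dots,\theta_N$ and any $\mu$ with $1/2\le\|\mu\|\le3/4$. For $w\perp\mu$ with $\|w\|\le1/2$, let $\Theta(w)$ be the population with $\theta_1=\mu+w$ and $\theta_2=\mu-w$. Write $R(w)=R_1(T)+R_2(T)$ for the regret of this pair. The algorithm may know everything except $w$.

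**Theorem 3.** *For each $\epsilon\in(0,1/2]$ there is a distribution on $\{w\perp\mu:\epsilon/2\le\|w\|\le\epsilon\}$, depending only on $\mu$ and $\epsilon$, under which every algorithm has $\mathbb E_wR(w)\ge c\sqrt\rho\,\Psi(\epsilon)$.*

**Remark 2.** If the other directions are at distance at least $3\epsilon$ from $\mu/\|\mu\|$, then $\Delta_1,\Delta_2\in[\epsilon,4\epsilon]$. Theorem 2 is therefore tight up to $\log^3T$ for separations above $(A/T)^{1/3}$.

**Theorem 4.** *For any algorithm, let $R^*=\sup_wR(w)$. Then either $R^*\ge c\sqrt\rho\,T$, or*
$$R(0)\,(R^*)^2\ge cN^2T/\sqrt\rho .$$

**Remark 3.** Fix $N,d,\rho$. An algorithm with worst-case regret $O(T^{1/3})$ pays $\Omega(T^{1/3})$ on $\Theta(0)$, where the two users are identical. An algorithm with polylogarithmic regret on $\Theta(0)$ has worst-case regret $\widetilde\Omega(\sqrt T)$. Ghosh et al. (2021) aim to exploit clusters at no worst-case cost. With averaged rewards this cannot be done.

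**Remark 4.** Suppose the center sees the average reward of each arm. Theorems 3 and 4 then hold with $N$ replaced by $1$ in the bounds (Appendix D). Per-arm averages determine $\bar y_t$, so the minimax exponent is still $1/3$.

## 6 PERSONALIZATION

Let $\bar\theta=\frac1N\sum_i\theta_i$, and let $\epsilon_i=\|\theta_i-\bar\theta\|$ be the common representation factor of Ghosh et al. (2021).

### 6.1 The Pooled Algorithm

When all $\epsilon_i$ are known to be tiny, it is better not to personalize. The *pooled algorithm* uses phases of length $1,2,4,\dots$ and gives everyone the greedy arm for one unit vector $u$. After each phase it regresses $\bar y_t$ on the played contexts and sets $u$ to the direction of the estimate. The following is a routine greedy analysis, included for comparison.

**Proposition 1.** *(a) For $N\ge1$ and $T\ge2$, the pooled algorithm has*
$$R_i(T)\le C\sqrt\rho\Big(\epsilon_i^2T+d+\frac{d\log T}{N\rho}\Big).$$
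*(b) If each user instead has her own independent slate, DMLB with $\mathcal D=\emptyset$ has $R_i(T)\le C\sqrt\rho\,A\log T$ for $T\ge A$.*

Part (a) with $N=1$ covers individual feedback.

### 6.2 Minimax Regret

Let $\mathfrak R(\epsilon)$ be the minimax value of $\max_iR_i(T)$ over populations with $\max_i\epsilon_i\le\epsilon$, under Gaussian noise.

**Theorem 5.** *Let $T\ge A$ and $m(\epsilon)=\min\{\epsilon^2T,\,A^{2/3}T^{1/3}\}$. Then*
$$c\,m(\epsilon)\ \le\ \frac{\mathfrak R(\epsilon)}{\sqrt\rho}\ \le\ C\Big(m(\epsilon)+d+\frac{d\log T}{N\rho}\Big).$$
*For $\epsilon\ge(A/T)^{1/3}$, and in particular over all populations, $\mathfrak R(\epsilon)=\Theta(\sqrt\rho\,A^{2/3}T^{1/3})$. The lower bound also holds for the average regret over users.*

**Remark 5.** Populations within distance $(A/T)^{1/3}$ of their mean are already as hard as arbitrary ones.

## 7 CONCLUSION

One averaged reward per round suffices for personalization, at a minimax cost of order $T^{1/3}$ that comes from similar users. Some gaps remain. Our constants may be exponential in $K$. Theorem 2 is proved only for Gaussian contexts and is tight only up to logarithms. For per-arm averages we determine the exponent of $T$ but not the dependence on $N$.

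---

# Supplementary Material

## A Preliminaries

We use four known facts.

**(F1)** Products and orthogonal projections of isotropic log-concave laws are isotropic and log-concave. In dimension at most 3, such a law has density at most $Ce^{-c\|x\|}$ (Kim and Samworth, 2016), and at least $c$ on $\{\|x\|\le1/9\}$ (Lovász and Vempala, 2007).

**(F2)** Let $\phi_1,\dots,\phi_n$ be i.i.d. copies of $\phi\in\mathbb R^D$, with $n\ge D$, and let $p>0$. With probability at least $1-4(2en/D)^{4D}e^{-np/16}$,
$$\sum_t\langle\phi_t,v\rangle^2\ge\tfrac n2\,r^2\,\mathbb P(|\langle\phi,v\rangle|\ge r)$$
for all $v$ and $r\ge0$ such that the last probability is at least $p$. This is the relative VC inequality (Anthony and Shawe-Taylor, 1993), with Sauer's lemma for unions of two half-spaces.

**(F3)** A sum of $n$ i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $b$ dominates $nI/2$ with probability at least $1-De^{-n/(8b)}$ (Tropp, 2012).

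**(F4)** Consider a regular model with parameter $w\in\mathbb R^m$ and Fisher information $I(w)$. Take a smooth prior density on a box that vanishes on the boundary, and let $J$ be the trace of its Fisher information. Every estimator has $\mathbb E\|\hat w-w\|^2\ge m^2/(\mathbb E\operatorname{tr}I(w)+J)$ (Gill and Levit, 1995).

**Lemma 2.** *(a) Let $W$ be isotropic and log-concave, let $e$ be a unit vector, and let $p,q\perp e$ have norm at most 1. Write $W_v=\langle W,v\rangle$. For $a,b\ge0$,*
$$\mathbb E\big[|W_e|\mathbf 1\{|W_e|\le a|W_p|\}\big]\le Ca^2,\qquad \mathbb E\big[W_q^2\,\mathbf 1\{|W_e|\le a|W_p|+bW_q^2\}\big]\le C(a+b).$$

*(b) Let $e,e'$ be orthonormal, $h\in(0,1]$ and $c_0=1/50$. Put $s_k=\langle X_k,e\rangle$ and $z_k=\langle X_k,e'\rangle$. The event $\mathcal T(e,e',h)$ defined by*
$$0\le s_1-s_2\le c_0h,\qquad z_1-z_2\ge c_0,\qquad s_a-s_k\ge c_0+|z_a-z_k|\ \text{ for } a\le2<k$$
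*has probability at least $ch$.*

*Proof.* (a) Project onto the span of $e,p,q$, with coordinate $s$ along $e$ and remaining coordinates $z$. The density is at most $Ce^{-c\|z\|}$, and $|W_p|,|W_q|\le\|z\|$. Integrate over $s$ first.

(b) The event holds when $s_2\in[0,c_0]$, $s_1\in[s_2,s_2+c_0h]$, $z_1\in[c_0,2c_0]$, $z_2\in[-c_0,0]$, and $(s_k,z_k)\in[-4c_0,-3c_0]\times[0,c_0]$ for $k>2$. All these points lie in the disc of radius $1/9$, so (F1) applies. ∎

A *rule* picks an arm from the current contexts and independent randomness. Let $r(\theta)$ be its expected normalized one-round regret for preference $\theta$. Always $r(\theta)\le2\sqrt K$.

**Lemma 3.** *Let $\theta,\theta'$ have norms in $[1/2,1]$ and directions $\nu,\nu'$.*

*(a) For a unit vector $u$ and $g\ge0$, the rule $\arg\max_k\{\langle X_k,u\rangle+gZ_k\}$ has $r(\theta)\le C(\|u-\nu\|^2+g^2)$.*

*(b) If $\langle\nu,\nu'\rangle\ge0$, every rule has $r(\theta)+r(\theta')\ge c\|\nu-\nu'\|^2$. Moreover, the best arms for $\nu$ and $\nu'$ differ with probability at least $c\|\nu-\nu'\|$.*

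*Proof.* (a) In $\mathbb R^{d+1}$ put $e=(\nu,0)$, $\tilde u=(u,g)$ and $\delta=\|e-\tilde u\|$. We may assume $\delta\le1/2$. Write $e-\tilde u=\delta(\alpha e+p)$ with $p\perp e$ and $|\alpha|,\|p\|\le1$. Suppose arm $l$ is chosen while arm $k$ is best. Then $W=(X_k-X_l,Z_k-Z_l)/\sqrt2$ satisfies
$$0\le W_e\le\langle W,e-\tilde u\rangle\le W_e/2+\delta|W_p|.$$
Apply Lemma 2(a) with $a=2\delta$ and sum over pairs $(k,l)$.

(b) Let $\delta=\|\nu-\nu'\|$. Write $\nu,\nu'=\cos\varphi\,e\pm\sin\varphi\,e'$, where $\sin\varphi=\delta/2$ and $\varphi\le\pi/4$. On $\mathcal T(e,e',\delta/4)$, arm 1 beats every other arm by at least $c_0\delta/4$ for $\nu$, and arm 2 does so for $\nu'$. This event has probability at least $c\delta$. ∎

## B Proof of Lemma 1

Condition on the earlier phases, so that the $\phi_t$ of this phase are i.i.d. By enlarging $C$, we may assume that $\gamma$ is below a small constant. Then $n\ge\gamma^{-3}$ is large. Also $n\ge Nd$.

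**Step 1: dithered users.** For $i\in\mathcal D$ let $\pi=\min_{a\le2}\mathbb P(B_i=a\mid X)$, where $X=(X_1,\dots,X_K)$. We claim that
$$\begin{aligned}\mathbb E\big[\pi\,\mathbf 1\{|\langle X_1-X_2,v_i\rangle|\ge c_0\|v_i^\perp\|\}\big]&\ge c\gamma,\\ \mathbb E\big[\pi\,\mathbf 1\{|\langle X_1-X_2,v_i\rangle|\ge c_0\|v_i\|\}\big]&\ge c\gamma^2.\end{aligned}\tag{2}$$

For the first bound, change the sign of $v_i$ so that $\langle v_i,u_i\rangle\ge0$, and take $e'$ along $v_i^\perp$. On $\mathcal T(u_i,e',\gamma)$ the indicator equals 1. On this event, arm $a\le2$ has the top dithered score whenever $Z_{i,a}\ge1$ and all other $Z_{i,k}\le0$. Hence $\pi\ge c$ there. For the second bound, use $\pi\ge\gamma^2/K$ and an event $\mathcal T(e,e',1)$ with $e'$ along $v_i$.

Given $X$ and the other users' arms, moving user $i$ between arms 1 and 2 changes $\langle\phi,v\rangle$ by $\langle X_1-X_2,v_i\rangle$. One of the two values is at least half this large in absolute value. So (2) gives
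$$\mathbb P\big(|\langle\phi,v\rangle|\ge\tfrac{c_0}2\|v_i^\perp\|\big)\ge c\gamma,\qquad\mathbb P\big(|\langle\phi,v\rangle|\ge\tfrac{c_0}2\|v_i\|\big)\ge c\gamma^2.$$
Now (F2) with $p=c\gamma^2$ yields (1) for all $i\in\mathcal D$ at once.

To bound the failure probability, put $x=n/(Nd)\ge\gamma^{-3}$. Then $n\gamma^2\ge Nd\,x^{1/3}$, so this probability is at most
$$4\exp\{Nd\,(4\log(2ex)-cx^{1/3})\}\le4e^{-c/\gamma}\le C\gamma^3.$$
This proves the lemma when $\mathcal D=[N]$.

From now on the contexts are Gaussian and some user is not dithered. Then $\gamma\log^3n\le\sqrt2$, and consequently every $j$ has
$$\lambda_j\ge\lambda_*:=\tfrac12\gamma^3\log^3n\ge1/n.$$
Let $M=\mathbb E\phi\phi^\top$ and $f_j=\mathbb E[\langle X_{B_j},v_j\rangle\mid X]$. In $L^2$ we have $\|f_j\|^2\le K\|v_j\|^2$. Given $X$ the arms are independent, and a dithered user $j$ contributes conditional variance at least $\pi\langle X_1-X_2,v_j\rangle^2/2$. By (2),
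$$v^\top Mv\ge c\sum_{j\in\mathcal D}\big(\kappa_j\|v_j^\perp\|^2+\lambda_j\|v_j\|^2\big)+\Big\|\sum_jf_j\Big\|^2.\tag{3}$$

**Step 2: high degrees are nearly orthogonal.** Let $P_m$ be the projection onto Hermite degree $m$. Identify its range isometrically with the symmetric tensors in $(\mathbb R^K\otimes\mathbb R^d)^{\otimes m}$. Let $\Pi_j$ be the projection onto $\mathbb R^K\otimes u_j$.

The arm probabilities of user $j$ depend only on $\Pi_jX$, so $f_j$ is affine in $(I-\Pi_j)X$. Therefore $P_mf_j$ is fixed by the orthogonal projection
$$S_j=\Pi_j^{\otimes m}+\sum_{b=1}^m\Pi_j^{\otimes(b-1)}\otimes(I-\Pi_j)\otimes\Pi_j^{\otimes(m-b)}.$$
Let $j\ne i$. Each of the $(m+1)^2$ terms of $S_iS_j$ has at least $m-2$ factors $\Pi_i\Pi_j$. Each such factor has norm $|\langle u_i,u_j\rangle|\le1-\hat\Delta_i^2/2$.

For $i\notin\mathcal D$ put $m_i=\lceil20\log n/\hat\Delta_i^2\rceil$. Since $\hat\Delta_i\ge\gamma\ge n^{-1/3}$,
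$$\sum_{m\ge m_i}(m+1)^2e^{-(m-2)\hat\Delta_i^2/2}\le Ce^{-m_i\hat\Delta_i^2/4}\hat\Delta_i^{-6}\le Cn^{-3}.$$
Thus $\sum_{m\ge m_i}|\langle P_mf_i,P_mf_j\rangle|\le Cn^{-3}\|v_i\|\|v_j\|$. Set $f=\sum_jf_j$ and $h=\sum_{i\notin\mathcal D}P_{\ge m_i}f_i$. Using $N\le n$,
$$\|f\|^2\ge2\langle h,f\rangle-\|h\|^2\ge\sum_{i\notin\mathcal D}\|P_{\ge m_i}f_i\|^2-Cn^{-2}\|v\|^2.\tag{4}$$

**Step 3: high degrees carry enough mass.** Fix $i\notin\mathcal D$. Put $G_a=\langle X_a,u_i\rangle$, $F(G)=\max_aG_a$ and $\alpha=\langle v_i,u_i\rangle$. Then
$$f_i=\alpha F(G)+\sum_a\partial_aF(G)\,\langle X_a,v_i^\perp\rangle,$$
where $\partial_aF$ is the indicator that $a$ is the maximizer. For $m\ge1$ let $q_m=\sum_a\|P_{m-1}\partial_aF\|^2=m\|P_mF\|^2$. These numbers sum to 1, and
$$\|P_mf_i\|^2=\alpha^2q_m/m+\|v_i^\perp\|^2q_m .$$

Two standard Gaussian vectors with correlation $1-\varepsilon\in[0,1)$ have different maximizers with probability
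$$\sum_mq_m\big(1-(1-\varepsilon)^{m-1}\big)\in[c\sqrt\varepsilon,\,C\sqrt\varepsilon].$$
The lower bound is Lemma 3(b). The upper bound holds because each pair of coordinates changes order with probability $\arccos(1-\varepsilon)/\pi$.

Let $\tau(k)=\sum_{m>k}q_m$. Taking $\varepsilon=1/k$ gives $\tau(k)\le C/\sqrt k$. Taking $\varepsilon=a/k$ then gives
$$c\sqrt{a/k}\le\tau(k)+\frac ak\sum_{1\le j<k}\tau(j)\le\tau(k)+Ca/\sqrt k.$$
A small constant $a$ yields $\tau(k)\ge c/\sqrt k$. Hence $\tau(k)-\tau(bk)\ge c/\sqrt k$ for a large constant integer $b$, and so $\sum_{m>k}q_m/m\ge ck^{-3/2}$. As $m_i\le C/\kappa_i^2$,
$$\|P_{\ge m_i}f_i\|^2\ge c\big(\kappa_i\|v_i^\perp\|^2+\kappa_i^3\|v_i\|^2\big).$$
Combine this with (3) and (4). Since $\lambda_*\ge1/n$, the error term is absorbed, and
$$v^\top Mv\ge c\sum_j\big(\kappa_j\|v_j^\perp\|^2+\lambda_j\|v_j\|^2\big)\ge c\lambda_*\|v\|^2.\tag{5}$$

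**Step 4: concentration.** We have $\|\phi\|^2\le NU$, where $U=\sum_k\|X_k\|^2\sim\chi^2_{Kd}$. Choose $q=Cd\log n$ so that $\mathbb E[NU\mathbf 1\{U>q\}]\le n^{-2}$. Then $M'=\mathbb E[\phi\phi^\top\mathbf 1\{U\le q\}]\succeq M/2$.

Apply (F3) to the truncated matrices, whitened by $M'$, with $b=CNq/\lambda_*$. Since $n\gamma^3=A\ge Nd$, we have $n/b\ge c\log^2n$. So $V\succeq nM/4$ except with probability $ne^{-c\log^2n}\le C/n\le C\gamma^3$. Together with (5), this proves (1). ∎

## C Proofs of Theorems 1 and 2

Let $\delta_i=\|u_i-\nu_i\|\le2$ and $\delta_{\max}=\max_i\delta_i$. A superscript $+$ denotes the value after the update. Write $\mathbb E'$ for expectation given the earlier phases.

**Lemma 4.** *In the setting of Lemma 1,*
$$\mathbb E'(\delta_i^+)^2\le\tfrac14\delta_i^2+C\gamma^3/\kappa_i,\qquad\mathbb E'\delta_{\max}^+\le\tfrac14\delta_{\max}+C\gamma\log n.$$

*Proof.* The design of a phase is independent of its noise. Condition on a design that satisfies (1). Then $V$ is invertible. By the Schur complement formula, the $i$-th diagonal block of $V^{-1}$ is at most
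$$\frac Cn\big(\kappa_i(I-u_iu_i^\top)+\lambda_iI\big)^{-1}.$$
Write $\hat\theta_i-\theta_i=a_iu_i+z_i$ with $z_i\perp u_i$. Each of the $d-1$ coordinates of $z_i$ is centered and sub-Gaussian with variance proxy $C\sigma^2/(n\kappa_i)=C\gamma^3/(d\kappa_i)$. Likewise $a_i$ has proxy at most $C\gamma^3/\lambda_i\le s^2:=C\max\{\gamma,\log^{-2}n\}$.

We have $\hat\theta_i=(\|\theta_i\|+a_i)\nu_i+a_i(u_i-\nu_i)+z_i$. The directions of two vectors $x,y$ differ by at most $2\|x-y\|/\|y\|$. Hence
$$\delta_i^+\le8|a_i|\delta_i+8\|z_i\|\quad\text{when }|a_i|\le1/4.\tag{6}$$
Thus the poorly estimated component $a_i$ only multiplies the previous error.

The first claim is trivial unless $\gamma$ is below a small constant. In that case $128s^2\le1/4$. Also $\mathbb P(|a_i|>1/4)\le2e^{-1/(32s^2)}\le C\gamma^3$, because $\gamma^3\ge1/n$. Square (6), take expectations, and add the failure probability of Lemma 1.

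The second claim is trivial unless $\gamma\log n$ is below a small constant. In that case $s^2\log n$ is small. Since $2N\le n$,
$$\mathbb E\max_i|a_i|\le s\sqrt{2\log n}\le\tfrac1{32},\qquad\mathbb P\big(\max_i|a_i|>\tfrac14\big)\le e^{-1/(64s^2)}\le C\gamma .$$
Jensen's inequality over coordinates and $\kappa_i\ge\gamma$ give $\mathbb E\exp(c\|z_i\|^2/\gamma^2)\le2$. Hence $\mathbb E\max_i\|z_i\|\le C\gamma\sqrt{\log n}$. Conclude with (6) and Lemma 1. ∎

**Total regret.** Let $0,\dots,L$ be the phases that start by round $T$. Then $n_L\le2T$. By Lemma 3(a), the normalized per-round regret of user $i$ in a phase is at most
$$C(\delta_i^2+\gamma^2\mathbf 1\{i\in\mathcal D\})\le C(\delta_i^2+\gamma^3/\kappa_i).$$
Lemma 4 gives
$$n_{\ell+1}\mathbb E\delta_{i,\ell+1}^2\le\tfrac12n_\ell\mathbb E\delta_{i,\ell}^2+CA\,\mathbb E[1/\kappa_{i,\ell}],$$
and $n_0\delta_{i,0}^2\le8A$. Summing over phases,
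$$R_i(T)\le C\sqrt\rho\,A\sum_{\ell\le L}\mathbb E[1/\kappa_{i,\ell}].\tag{7}$$
Since $\kappa_{i,\ell}\ge\gamma_\ell$, the sum is at most $C(T/A)^{1/3}$. This proves Theorem 1 and the first bound of Theorem 2.

**Separated users.** Induction on the second claim of Lemma 4 gives $\mathbb E\delta_{\max}\le C\gamma\log n$ in every phase. As $\hat\Delta_i\ge\Delta_i-2\delta_{\max}$, Markov's inequality gives
$$\mathbb P(\hat\Delta_i<\Delta_i/2)\le C\gamma\log n/\Delta_i.$$
On that event use $1/\kappa_i\le1/\gamma$. Off it, user $i$ can be dithered only if $\Delta_i\le2\gamma\log^3n$, and if she is not dithered then $1/\kappa_i\le2\sqrt{\log n}/\Delta_i$. Therefore
$$\mathbb E[1/\kappa_i]\le\frac{C\log n}{\Delta_i}+\frac1\gamma\,\mathbf 1\Big\{\frac1\gamma\le\frac{2\log^3(2T)}{\Delta_i}\Big\}.$$
Over all phases, the first terms sum to at most $C\log^2T/\Delta_i$. The second terms form a geometric series with sum at most $C\log^3T/\Delta_i$. Substitute into (7). ∎

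## D Proofs of Theorems 3 and 4

Let $m=d-1$, and use orthonormal coordinates on $\mu^\perp$. Here a superscript $\perp$ denotes projection onto $\mu^\perp$. In round $t$, let $a,b$ be the arms of users 1 and 2, and let $r_t$ be the sum of their realized normalized regrets. Put
$$Q_t=\mathbf 1\{a\ne b\}\,\frac{\|X_a^\perp\|^2+\|X_b^\perp\|^2}{2m}.$$
Under $\Theta(w)$, the mean of $Y_t$ depends on $w$ only through $\langle X_a-X_b,w\rangle$, and $\|(X_a-X_b)^\perp\|^2\le4mQ_t$. So $Q_t$ bounds the information gained about $w$. The next lemma charges it to regret.

**Lemma 5.** *Under $\Theta(w)$, for every algorithm and every $h>0$, $\ \mathbb EQ_t\le C(\|w\|+h)+\mathbb Er_t/h$.*

*Proof.* Let $D=X_a-X_b$. Comparing each user's arm with the other user's arm gives
$$r_t\ge\max\{-\langle D,\mu+w\rangle,\ \langle D,\mu-w\rangle\}\ge|\langle D,\mu\rangle|-|\langle D,w\rangle|.$$
When $a\ne b$, $Q_t$ is the average of $x^2$ over the $2m$ coordinates $x$ of $(X_a^\perp,X_b^\perp)$. Each coordinate satisfies
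$$x^2\le r_t/h+x^2\,\mathbf 1\{|\langle D,\mu\rangle|\le|\langle D,w\rangle|+hx^2\}.$$
Bound the last term by its sum over all fixed pairs $a\ne b$, which removes the dependence on the algorithm. Then apply Lemma 2(a) to $W=(X_a,X_b)$, with $e$ along $(\mu,-\mu)$ and $p$ along $(w,-w)$. ∎

For admissible $w,w'$, the vectors $\mu+w$ and $\mu+w'$ make angles at most $\pi/4$ with $\mu$. Their inner product is therefore nonnegative, and their directions differ by at least $c\|w-w'\|$. By Lemma 3(b), every rule satisfies
$$r(\mu+w)+r(\mu+w')\ge c\|w-w'\|^2.\tag{8}$$

**Proof of Theorem 3.** Give $w$ independent coordinates, each with the squared-cosine density on $[\epsilon/(2\sqrt m),\epsilon/\sqrt m]$. This prior has $J=16\pi^2m^2/\epsilon^2$. Let $\mathcal R=\mathbb E_wR(w)/\sqrt\rho$.

Let $H_t$ be the history before round $t$, including the algorithm's past randomness. Only the Gaussian densities of the $Y_s$ depend on $w$, and their scores are martingale differences. By Lemma 5 with $h=\epsilon$, the Fisher information of $H_t$ satisfies
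$$\mathbb E\operatorname{tr}I_t(w)\le\frac{4m}{\sigma^2}\sum_{s<t}\mathbb EQ_s\le\frac{Cm}{\sigma^2}\Big(\epsilon(t-1)+\frac{\mathcal R}\epsilon\Big).$$
Put $x=\epsilon\mathcal R/A$ and $t_0=A(1+x)/\epsilon^3$. Since $m\sigma^2\ge A/2$, (F4) gives
$$\mathbb E\big\|w-\mathbb E[w\mid H_t]\big\|^2\ge\frac{cA}{\epsilon\,(t-1+t_0)}.$$

Given $H_t$, let $w'$ be an independent draw from the posterior. The rule applied to user 1 in round $t$ is determined by $H_t$, and $w,w'$ have the same conditional law. By (8),
$$\mathbb Er_t\ge c\,\mathbb E\|w-w'\|^2=2c\,\mathbb E\|w-\mathbb E[w\mid H_t]\|^2.$$
Sum over $t\le T$ and put $y=\epsilon^3T/A$. This gives $x\ge c\log(1+y/(1+x))$. Hence
$$\log(1+y)\le\log(1+x)+\log\Big(1+\frac y{1+x}\Big)\le Cx,$$
which says that $\mathcal R\ge c\,\Psi(\epsilon)$. ∎

**Proof of Theorem 4.** Let $\mathcal R_0=R(0)/\sqrt\rho$. Sum Lemma 5 at $w=0$ over $t$ and optimize $h$. This gives $\sum_t\mathbb E_0Q_t\le C\sqrt{T\mathcal R_0}$.

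Average over the $m$ vectors $w$ of length $\epsilon$ along the coordinate axes. For at least one of them, the laws of the full history satisfy
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_w)=\frac1{2\sigma^2}\sum_t\mathbb E_0\langle X_a-X_b,w\rangle^2\le\frac{C\epsilon^2}{\sigma^2}\sqrt{T\mathcal R_0}.$$
Choose $\epsilon^2=\min\{1/4,\,c\sigma^2/\sqrt{T\mathcal R_0}\}$ so that this is at most $1/2$. By Pinsker's inequality, the two laws of each $H_t$ have a common part of mass at least $1/2$. Integrate (8), with $w'=0$, over that common part and sum over $t$. We obtain
$$2R^*/\sqrt\rho\ge c\,\epsilon^2T\ge c\min\{T,\ \sigma^2\sqrt{T/\mathcal R_0}\}.$$
Substituting $\sigma^2=N/\rho$ finishes the proof. ∎

**Per-arm averages (Remark 4).** Reveal to the center the rewards of users $3,\dots,N$. Also reveal $y_{1,t}+y_{2,t}$ when $a=b$, and both rewards when $a\ne b$. These data determine all per-arm averages. When $a=b$, their law does not depend on $w$. When $a\ne b$, their Fisher information has trace $2m\rho\,Q_t$. Both proofs therefore apply with $\sigma^2=1/\rho$. ∎

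## E Proofs of Proposition 1 and Theorem 5

**Proof of Proposition 1.** By (F1) and a union bound over arms, every rule $B$, every $v$ and every real $z$ satisfy
$$\mathbb P\big(|z+\langle X_B,v\rangle|\ge c\|v\|\big)\ge1/2.\tag{9}$$

(a) In a phase of length $n\ge Cd$, (9) and (F2) show that the design matrix of the played $X$'s dominates $cnI$, except with probability $4e^{-cn}$. The regression has parameter $\bar\theta$ and normalized noise proxy $1/(N\rho)$. For such a design, $\mathbb E\|\hat\theta-\bar\theta\|^2\le Cd/(N\rho n)$. Also $\|u^+-\nu_i\|\le4(\|\hat\theta-\bar\theta\|+\epsilon_i)$. Apply Lemma 3(a) and sum over phases. The early phases and the failures contribute normalized regret at most $Cd$.

(b) Condition on the other users' slates. Then (9) gives $\mathbb P(|\langle\phi,v\rangle|\ge c\|v_i\|)\ge1/2$. For $n\ge CNd$, (F2) gives $v^\top Vv\ge cn\|v_i\|^2$ for all $i$ and $v$, except with probability $4e^{-cn}$. Hence $\mathbb E(\delta_i^+)^2\le CA/n$, a bound that is trivial for smaller $n$. Apply Lemma 3(a) and sum over phases. ∎

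**Proof of Theorem 5.** For the upper bounds, run whichever of basic DMLB and the pooled algorithm has the smaller guarantee.

For the lower bound, assume $\epsilon>0$ and put $\epsilon'=\min\{\epsilon,\frac12(A/T)^{1/3}\}$. Form $\lfloor N/2\rfloor$ pairs of users. Give pair $j$ the vectors $\mu\pm w_j$, where the $w_j$ are independent draws from the distribution of Theorem 3 at scale $\epsilon'$. A leftover user gets $\mu$. Then $\bar\theta=\mu$ and all $\epsilon_i\le\epsilon$.

Apply Theorem 3 to each pair, conditionally on the other pairs. The expected average regret over users is at least $c\sqrt\rho\,\Psi(\epsilon')$. Since $\epsilon'^3T/A\le1/8$, we have $\Psi(\epsilon')\ge\epsilon'^2T/2\ge m(\epsilon)/8$. ∎
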